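# A Short Regret Proof for OPERA via Random Eluder Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for reinforcement learning with general function approximation commonly rest on a pigeonhole argument for the eluder dimension. We give a short, self-contained proof of the main theorem of Chen, Li, Yuan, Gu and Jordan (2022), the regret bound for OPERA, that does without this argument. We extract one random eluder sequence from the run of the algorithm. The probability that it contains a given episode is bounded below by a linear function of that episode's error, so its expected length controls the regret. Markov's inequality, applied twice, is the only tail bound used. The result has the original dependence on all parameters, with explicit constants.

## 1 Introduction

A reinforcement learning (RL) agent in a large state space must generalize from the policies it has tried to those it has not. Optimistic algorithms do so by playing the most promising hypothesis that fits the data. Their analysis has two parts. The statistical part shows that this hypothesis has small error under past policies. The combinatorial part shows that it cannot often have large error under its own policy.

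Russo and Van Roy (2013) introduced the eluder dimension for the second part. Jin et al. (2021) applied it to Bellman errors. Chen et al. (2022) extended their analysis to the Admissible Bellman Characterization (ABC) class, which includes model-free and model-based problems, and to an algorithm called OPERA. All three proofs sort the episodes with large error into disjoint independent subsequences, deduce a count of such episodes, and convert the counts into a bound on the total error. This raises a question:

*Can the total error be read off directly from the length of a single eluder sequence?*

It can, if the sequence is random. Our contributions are as follows.

- We prove the combinatorial part with one expectation (Lemma 7). We draw a random scale, sample episodes at that scale, and delete those that fail the eluder condition. This is the new ingredient.
- We reduce the statistical part to one inequality (Lemma 6), using the standard exponential-moment method for least squares. It gives both optimism and the bound on past errors.
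- We obtain the full regret bound of Chen et al. (Theorem 5). Their proof assumes in passing that the operator $\mathcal T$ of Definition 4 is Lipschitz, although their theorem does not. Ours needs no continuity of $\mathcal T$.

Table 1 compares the argument with the original and with the shortest route we can assemble from other work.

| | Chen et al. (2022) | Shortest known components (§A) | This paper |
|---|---|---|---|
| Statistical part | Two lemmas using Freedman's inequality | Exponential moment | Exponential moment |
| Counting large errors | Build disjoint subsequences, then bound their number from both sides | The same, or a greedy partition | Not needed |
| Total error | Sort the errors, invert the count, and sum | Integrate the count over thresholds | Expected length of one random sequence |

*Table 1: Ingredients of the regret proofs.*

**Organization.** §2 and §3 recall the setting, §4 states the algorithm and the theorem, and §5 concludes. Related work and the complete proof are in the appendix.

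**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The transition at step $h$ is $o_h=(s_h,a_h,s_{h+1})$, and $\mathbb E_\pi$ is expectation over a trajectory of the policy $\pi$. As usual, functions and selections are measurable and the maxima written below are attained.

## 2 Preliminaries

Consider an episodic Markov decision process with horizon $H$, transition kernels $\mathbb P_h$, rewards $r_h$ with total in $[0,1]$, and initial state $s_1$. Let $V_h^\pi$ be the value function of $\pi$, and let $Q_h^*,V_h^*$ be the optimal value functions. The regret of policies $\pi^1,\dots,\pi^T$ is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V_1^*(s_1)-V_1^{\pi^t}(s_1)\big].$$

**Hypothesis Classes.** The learner has classes $\mathcal F=\prod_h\mathcal F_h\subseteq\mathcal G=\prod_h\mathcal G_h$. Each $f\in\mathcal F$ determines functions $Q_{h,f}$, a greedy policy $\pi_f$, and values $V_{h,f}(s)=\max_aQ_{h,f}(s,a)$, with $V_{H+1,f}=0$.

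**Assumption 1 (Realizability).** Some $f^*\in\mathcal F$ has $Q_{h,f^*}=Q_h^*$ for all $h$.

**Definition 2 (Functional Eluder Dimension).** Let $G:\mathcal F\times\mathcal F\to\mathbb R$. Call $u_1,\dots,u_n\in\mathcal F$ an *$\epsilon$-eluder sequence* if each index $k\ge2$ has a witness $g\in\mathcal F$ with
$$\sum_{i<k}G(g,u_i)^2\le\epsilon^2<G(g,u_k)^2.$$
Then $\dim_{\rm FE}(\mathcal F,G,\eta)$ is the greatest length of such a sequence over all $\epsilon\ge\eta$. For a family $G=\{G_h\}$, take the maximum over $h$.

The dimension is at least $1$ and is nonincreasing in $\eta$.

## 3 Admissible Bellman Characterization Framework

The definitions in this section are due to Chen et al. (2022). We give them in the on-policy case, which is the case of their main theorem.

Let $\mathcal V$ be a class of discriminators. An *estimation function* is a map $\ell_{h,f'}(o,f_{h+1},g_h,v)\in\mathbb R^{d_s}$, where $f',f\in\mathcal F$, $g\in\mathcal G$ and $v\in\mathcal V$. Here $f'$ is the hypothesis whose policy collected $o$. For $\theta=(h,f,g,v)$, abbreviate
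$$\begin{aligned}
\ell_\theta(f',o)&=\ell_{h,f'}(o,f_{h+1},g_h,v),\\
\bar\ell_\theta(f',s,a)&=\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,a)}\,\ell_\theta\big(f',(s,a,s')\big),\\
\mathcal E_\theta(f')&=\mathbb E_{\pi_{f'}}\|\bar\ell_\theta(f',s_h,a_h)\|^2.
\end{aligned}$$

**Definition 3 (Admissible Bellman Characterization).** A family of functions $G_h:\mathcal F\times\mathcal F\to\mathbb R$ is an ABC with constant $\kappa\in(0,1]$ if, for all $h,f,f'$:

- **(A1)** $G_h(f,f')^2\le\max_{v\in\mathcal V}\mathcal E_{h,f,f,v}(f')$.
- **(A2)** $\kappa\,\big|\mathbb E_{\pi_f}[Q_{h,f}(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1})]\big|\le|G_h(f,f)|$.

**Definition 4 (Decomposable Estimation Function).** The function $\ell$ is decomposable if $\|\ell\|\le R$ for a constant $R\ge1$ and the following hold:

- **(D1)** There is a map $\mathcal T:\mathcal F\to\mathcal G$ with $\mathcal Tf^*=f^*$ such that, identically, $\ell_{h,f,g,v}-\bar\ell_{h,f,g,v}=\ell_{h,f,\mathcal Tf,v}$.
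- **(D2)** For each $h$ and $f$, one discriminator $v_h^*(f)$ maximizes $\|\bar\ell_{h,f,f,v}(f',s,a)\|$ over $v$ simultaneously for all $(f',s,a)$.

**Covering Number.** A *$\rho$-net* is a subset of $\mathcal F\times\mathcal G\times\mathcal V$ that contains, for each $(f,g,v)$, a triple $(\tilde f,\tilde g,\tilde v)$ with
$$\|\ell_{h,f,g,v}(f',o)-\ell_{h,\tilde f,\tilde g,\tilde v}(f',o)\|\le\rho\qquad\text{for all }h,f',o.\tag{1}$$

Chen et al. assume that $\ell$ is $L$-Lipschitz in each of $f',f,g,v$. They cover the induced class $\mathcal L$ by a product of covers of these four arguments, of size $N_{\mathcal L}(\rho)\le N_{\mathcal F}^2N_{\mathcal G}N_{\mathcal V}$, each factor being taken at scale $\rho/(4L)$. By the triangle inequality, dropping the factor for $f'$ leaves a $\rho$-net. So their assumption supplies a net of size at most $N_{\mathcal L}(\rho)$, and we use it for nothing else. §D discusses the conventions in (1).

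## 4 Algorithm and Main Results

### 4.1 The OPERA Algorithm

Define the cumulative loss $L_t(\theta)=\sum_{i<t}\|\ell_\theta(f^i,o_h^i)\|^2$. Given a radius $\beta$, OPERA does the following in episode $t=1,\dots,T$.

1. Call $f\in\mathcal F$ *feasible* if
$$L_t(h,f,f,v)-L_t(h,f,g,v)\le\beta\qquad\text{for all }h\in[H],\ g\in\mathcal G,\ v\in\mathcal V.\tag{2}$$
2. Choose a feasible $f^t$ that maximizes $V_{1,f}(s_1)$. If none is feasible, choose any hypothesis.
3. Run $\pi^t=\pi_{f^t}$ to collect a transition $o_h^t$ for each $h$.

### 4.2 Regret Bound

**Theorem 5 (Chen et al., 2022, with explicit constants).** Suppose that Assumption 1 holds, $\ell$ is decomposable, and $G$ is an ABC with constant $\kappa$. Let $N$ be the size of a $(1/T)$-net, let $\delta\in(0,1)$, and take
$$\beta\ge8R^2\log(eTHN/\delta).$$
Then, with probability at least $1-\delta$, OPERA satisfies
$$\mathrm{Regret}(T)\le\frac{9H}{\kappa}\sqrt{T\cdot\dim_{\rm FE}\big(\mathcal F,G,1/\sqrt T\big)\cdot\beta}.$$

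Chen et al. treat $R$ as a constant. Since we may take $N\le N_{\mathcal L}(1/T)$, the theorem includes their choice $\beta=O(\log(THN_{\mathcal L}(1/T)/\delta))$. The proof is in §B, and its two lemmas are proved in §C.

## 5 Conclusion and Future Work

The regret bound for OPERA follows from two expectations: an exponential moment of the excess loss, and the length of a random eluder sequence. The second calculation uses nothing about decision processes, so it applies to any coupling function $G$. We have not examined whether it also shortens variance-dependent eluder arguments, such as those of Pacchiano (2025).

# Appendix

§A reviews earlier arguments. §B derives Theorem 5 from two lemmas, and §C proves them. §D, which the proof does not use, concerns the covering number.

## A Related Work

**Eluder Arguments.** The closest earlier results to Lemma 7 are the summation lemma of Russo and Van Roy (2013) and its adaptations by Jin et al. (2021) and Chen et al. (2022). They give bounds of the same order, so what is new in Lemma 7 is the proof. Liu et al. (2022), working with an $\ell_1$ version of the dimension, integrate the counting bound over thresholds. The disjoint subsequences remain in their proof and in the notes of Foster and Rakhlin (2023). They also remain in recent work, sometimes as a greedy partition (Pacchiano, 2025; Arora, 2026; Ben Yahmed et al., 2026).

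**Random Sampling.** Sampling a set and deleting its bad elements is the alteration method (Alon and Spencer, 2016, Chapter 3). Our random scale is a probabilistic form of integration over thresholds. We have not found the two combined to prove an eluder bound. Kong et al. (2021) subsample data inside an algorithm, and use an eluder argument to bound the size of the subsample.

**Concentration for Least Squares.** The method of Lemma 6 is standard. Russo and Van Roy (2014) prove an inequality of the same form for empirical errors. The comparison of second and first moments appears in Agarwal et al. (2012). Exponential moments of the excess loss are used in RL by Dann et al. (2021) and Zhang (2023).

**Later RL Frameworks.** Zhong et al. (2022), Liu et al. (2023) and Xiong et al. (2023) analyze other algorithms, and build the passage from past errors to current errors into the definition of their complexity measure. A bound in terms of an eluder dimension then still requires a result like Lemma 7.

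## B Proof of Main Results

*Proof of Theorem 5.* There are three steps.

**Step 1: One Inequality for the Confidence Set.**

**Lemma 6.** With probability at least $1-\delta$, every $t\in[T]$ and every $\theta=(h,f,g,v)$ satisfy
$$\frac12\sum_{i<t}\mathcal E_\theta(f^i)\le L_t(h,f,g,v)-L_t(h,f,\mathcal Tf,v)+\beta.\tag{3}$$

The proof is in §C.1. From now on, work on this event.

First take $f=f^*$. The left side of (3) is nonnegative and $\mathcal Tf^*=f^*$, so $f^*$ satisfies (2). Hence $f^t$ is feasible and
$$V_1^*(s_1)\le V_{1,f^t}(s_1).\tag{4}$$

Next take $\theta=(h,f^t,f^t,v_h^*(f^t))$. By (2) with $g=\mathcal Tf^t$, the right side of (3) is at most $2\beta$. By (A1) and (D2), $G_h(f^t,f^i)^2\le\mathcal E_\theta(f^i)\le R^2$ for every $i$. Including the term $i=t$, we get
$$\sum_{i\le t}G_h(f^t,f^i)^2\le4\beta+R^2\le5\beta.\tag{5}$$

**Step 2: From Past Errors to Current Errors.**

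**Lemma 7.** Let $G:\mathcal F\times\mathcal F\to\mathbb R$ and $B>0$. Suppose that $f^1,\dots,f^T\in\mathcal F$ satisfy $\sum_{i\le t}G(f^t,f^i)^2\le B$ for every $t$. Then, for every $\eta>0$,
$$\sum_{t=1}^T|G(f^t,f^t)|\le T\eta+\frac{4B}{\eta}\dim_{\rm FE}(\mathcal F,G,\eta).$$

The proof is in §C.2. Let $d=\dim_{\rm FE}(\mathcal F,G,1/\sqrt T)$, which we may assume is finite. By (5), the lemma applies to each $G_h$ with $B=5\beta$. Taking $\eta=\sqrt{20d\beta/T}\ge1/\sqrt T$ gives
$$\sum_{t=1}^T|G_h(f^t,f^t)|\le2\sqrt{20\,Td\beta}\le9\sqrt{Td\beta}.\tag{6}$$

**Step 3: Summing the Regret.** Along a trajectory of $\pi_f$ we have $Q_{h,f}(s_h,a_h)=V_{h,f}(s_h)$. So, as observed by Jiang et al. (2017), the Bellman errors telescope:
$$\sum_{h=1}^H\mathbb E_{\pi_f}\big[Q_{h,f}(s_h,a_h)-r_h-V_{h+1,f}(s_{h+1})\big]=V_{1,f}(s_1)-V_1^{\pi_f}(s_1).$$
Together with (4), (A2) and (6), this yields
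$$\mathrm{Regret}(T)\le\frac1\kappa\sum_{h=1}^H\sum_{t=1}^T|G_h(f^t,f^t)|\le\frac{9H}\kappa\sqrt{Td\beta}.\qquad\blacksquare$$

## C Proof of Technical Lemmas

### C.1 Proof of Lemma 6

Fix $\theta$, and put $\xi=\ell_\theta-\bar\ell_\theta$. By (D1), $\xi=\ell_{h,f,\mathcal Tf,v}$, so $\|\xi\|\le R$. Evaluating all functions at $(f^i,o_h^i)$, set
$$X_i=\|\ell_\theta\|^2-\|\xi\|^2=\langle\bar\ell_\theta,\ \ell_\theta+\xi\rangle,\qquad\mu_i=\mathcal E_\theta(f^i).$$
Inequality (3) says that $Z_t(\theta):=\sum_{i<t}(\mu_i/2-X_i)\le\beta$.

Let $\mathbb E_i$ denote expectation given the history up to the choice of $f^i$. Given also $(s_h^i,a_h^i)$, the vector $\ell_\theta+\xi$ has mean $\bar\ell_\theta$ and norm at most $2R$. Therefore
$$\mathbb E_iX_i=\mu_i,\qquad\mathbb E_iX_i^2\le4R^2\mu_i.$$
Let $\lambda=1/(8R^2)$, so that $|\lambda X_i|\le1$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$,
$$\mathbb E_ie^{-\lambda X_i}\le1-\lambda\mu_i+4\lambda^2R^2\mu_i=1-\lambda\mu_i/2\le e^{-\lambda\mu_i/2}.$$
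Iterating gives $\mathbb Ee^{\lambda Z_t(\theta)}\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$Z_t(\theta)\le8R^2\log(THN/\delta)$$
for all $t$, all $h$, and all triples in the net.

Now replace an arbitrary triple by its representative in the net. This moves $\ell_\theta$ and $\bar\ell_\theta$ by at most $1/T$, and hence $\xi$ by at most $2/T$. The squared norm is $2R$-Lipschitz on the ball of radius $R$. So $\mu_i/2$ changes by at most $R/T$, and $X_i$ by at most $6R/T$. Thus $Z_t(\theta)\le8R^2\log(THN/\delta)+7R\le\beta$ for every $\theta$. $\blacksquare$

### C.2 Proof of Lemma 7

Write $x_t=|G(f^t,f^t)|\le\sqrt B$. The hypotheses $f^t$ are fixed, and all randomness comes from the following experiment.

1. Draw $\epsilon$ from the density $\eta/\epsilon^2$ on $[\eta,\infty)$.
2. Given $\epsilon$, *mark* each $t$ with $x_t>\epsilon$ independently with probability $\epsilon^2/(2B)$. This number is below $1/2$ whenever such a $t$ exists.
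3. *Keep* a marked $t$ if $Y_t:=\sum_{i<t,\ i\text{ marked}}G(f^t,f^i)^2\le\epsilon^2$.

The kept hypotheses, in their original order, form an $\epsilon$-eluder sequence in which each is its own witness. So at most $\dim_{\rm FE}(\mathcal F,G,\eta)$ indices are kept.

Condition on a value $\epsilon<x_t$. Then $Y_t$ is independent of whether $t$ is marked, and its mean is at most $\epsilon^2/2$. By Markov's inequality, $t$ is kept with conditional probability at least $\epsilon^2/(4B)$. Hence
$$\Pr(t\text{ is kept})\ge\int_\eta^{\max\{x_t,\eta\}}\frac{\epsilon^2}{4B}\cdot\frac{\eta}{\epsilon^2}\,d\epsilon\ge\frac{\eta\,(x_t-\eta)}{4B}.$$
Summing over $t$ gives $\dim_{\rm FE}(\mathcal F,G,\eta)\ge\frac{\eta}{4B}\big(\sum_tx_t-T\eta\big)$, which is the claim. $\blacksquare$

## D Remarks on the Covering Number

**The Norm.** We measure (1) in the Euclidean norm, which agrees with the discretization error $O(Rt\rho)$ in Chen et al. If (1) is known only coordinatewise, the term $7R$ in §C.1 becomes $7R\sqrt{d_s}$. Adding this to the required $\beta$ leaves the rest of the proof unchanged.

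**Uniformity in the Collecting Hypothesis.** In (1), one representative serves all $f'$, as it does in the product cover of Chen et al. One might instead read $N_{\mathcal L}$ as covering each function $o\mapsto\ell_\theta(f',o)$ separately. The following example shows that this reading is untenable, because the feasible set can become empty.

Take $H=1$, a single discriminator, and any actions and rewards. Let $s_2$ be Bernoulli with mean $p=1/(2\beta+2)$ under every action. Let $\mathcal F=\{f^*,u_1,\dots,u_T\}$ with $Q_{1,u_j}=Q_1^*+j/T^2$. Form $\mathcal G$ by adding an element $g_\sigma$ for each $\sigma:\mathcal F\to[-1,1]$. Define
$$\ell_{1,f,g,v}(f',o)=\begin{cases}(p-s_2,\ 0),&g=f^*,\\(p-s_2,\ \mathbf 1\{f'=u_j\}),&g=u_j,\\(p-s_2+\sigma(f'),\ 0),&g=g_\sigma.\end{cases}$$
Set $G_1(u_j,u_j)=j/T^2$, and $G_1=0$ elsewhere. Definitions 3 and 4 hold with $\mathcal Tf=f^*$, $\kappa=1$ and $R=2$. The dimension at scale $1/\sqrt T$ is $1$, and $\ell$ is $2$-Lipschitz for the discrete metric. As functions of $o$ alone, the losses have a $(1/T)$-cover of size at most $T+2$. The separate reading would therefore allow $\beta=O(\log(T/\delta))$.

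Suppose that $f'$ has been played $n_{f'}$ times before episode $t$, and let $\hat p_{f'}$ be the mean of $s_2$ over those plays. The maximum over $g$ of the left side of (2) is
$$A_t=\sum_{f':\,n_{f'}>0}n_{f'}(\hat p_{f'}-p)^2\quad\text{for }f^*,\qquad A_t+n_{u_j}\quad\text{for }u_j.$$
Assume that each of the first $t\le T$ episodes has a feasible hypothesis. In each of them an unplayed $u_j$ is feasible, so $f^*$ is never chosen. Each $u_j$ is chosen at most $\beta+1$ times, so every $\hat p_{u_j}$ is either $0$ or at least $2p$. It follows that $(t-1)p^2\le A_t\le\beta$, that is,
$$t\le1+4\beta(\beta+1)^2.$$
For fixed $\delta$ and large $T$, the feasible set therefore becomes empty, with certainty, within polylogarithmically many episodes.
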